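# Weighted Similarity Search with Time Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Time-constrained cosine similarity and Pearson correlation measure how closely the ratings of one user are repeated by another within $\tau$ time units. Existing sketches estimate these measures for a given pair. We ask whether the user who most influenced a given user can be found without trying all $m$ candidates.

For every additive error $\varepsilon$ and every $\eta\ge0$, one pass over the ratings suffices to build a static index of expected size $\tilde O(m^{1+\eta})$ that answers such a query, with probability $2/3$, in time $\tilde O(m^{\max\{0,\,1-c(\varepsilon^2+\varepsilon\sqrt\eta)\}})$. Here $c>0$ is an absolute constant, $\tilde O$ hides factors polynomial in $\log m$ and $1/\varepsilon$, and the model is a real RAM with a shared random hash function. The bounds do not depend on the number of items, the rating scale or $\tau$. Up to the value of $c$, this is the trade-off of optimal hashing for cosine similarity *without* time constraints.

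The index adapts to the data, and for bucketing methods this is necessary. With long windows and at least logarithmically many items, data-independent hashing or filtering needs space $m^{\Omega(\log\log\tau)}$ to reach query time $m^{1-\Omega(1)}$.

**Categories and Subject Descriptors:** H.3.3 [Information Storage and Retrieval]: Information Search and Retrieval

**General Terms:** Theory; Algorithms

**Keywords:** Influence; Similarity search; Sketching; Data-dependent hashing

## 1. INTRODUCTION

Kutzkov, Ahmed and Nikitaki [16] added a time constraint to weighted similarity: an item counts towards the influence of $u$ on $v$ only if $v$ rates it shortly after $u$. Their sketches answer questions about a pair of users. When a social graph is available, it tells us which pairs to ask about. When there is none, as in their MovieLens experiment, they compare all pairs.

For ordinary cosine similarity, locality-sensitive hashing avoids this exhaustive comparison. It is not clear that anything can replace it under a time constraint. The measure is asymmetric, and moving timestamps by one tick can change it from 1 to 0. We determine how much of the theory of similarity search survives.

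**Related work.**
Influence probabilities based on time windows are due to Goyal et al. [10]. They were estimated in streams in [17] and extended to weighted measures in [16]. The coordinated samples of Daliri et al. [9] estimate weighted inner products and can carry timestamps. Used for search, all these methods scan every user.

Without time constraints, hashing [6, 14] gives sublinear query time, and polynomial space allows polylogarithmic query time [14, 15]. Andoni et al. [2] obtained the full hashing trade-off between space and time. Time-decayed vector search [22] attaches one timestamp to each vector, whereas here every coordinate has its own.

A window on each coordinate is a box. Data-dependent trees for box-like queries were given by Indyk [13] and Chan [5]. We also build on the principle that a sketch need only be accurate on average over the stored points [3, 4]. Section 3.3 compares the bounds.

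**Our contribution.**

- We give an index for time-constrained cosine similarity and Pearson correlation, with additive error $\varepsilon$ (Theorem 1). Its trade-off runs from near-linear space and query time $\tilde O(m^{1-c\varepsilon^2})$ to space $\tilde O(m^{O(1/\varepsilon^2)})$ and query time $\tilde O(1)$. The window may be chosen at query time.
- We build the index from one-pass sketches of $O(\varepsilon^{-8}\log m)$ ratings per user, in expectation (Theorem 2). An approximately best influencer of every user can then be found in expected time $\tilde O(m^{2-\Omega(\varepsilon)})$.
- We prove that data-independent filters lose a factor $\log\log\tau$ in the exponent, and that this is tight on the hard instances (Theorem 3).

To our knowledge, these are the first sublinear search bounds for the measures of [16]. The results are theoretical, and we have not optimized the constants.

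**Organization of the paper.**
Section 2 defines the problem. Section 3 presents and analyzes the index, and Section 4 builds it from a stream. Section 5 proves the lower bound, and Section 6 concludes.

## 2. PRELIMINARIES

**Notation.**
There is a set $U$ of $m$ users. User $u$ rates each item $i\in I_u$ once, with a real value $u_i$ at time $t_{ui}$. Her mean rating is $\tilde u$, and $\hat u$ has entries $u_i-\tilde u$ on $I_u$ and zero elsewhere. We write $\|\cdot\|$ for the Euclidean or operator norm, and $[E]$ for the indicator of $E$.

**Similarity measures.**
As in [16],
$$cos_\Omega(u,v)=\frac{\sum_{i\in I_u\cap I_v}u_iv_i\,[0\le t_{vi}-t_{ui}\le\tau]}{\|u\|\|v\|}.$$
The Pearson correlation $\rho_\Omega(u,v)$ is the same expression with $\hat u,\hat v$ in place of $u,v$. A measure is 0 if its denominator vanishes.

**Hashing, probability and model.**
We use a real RAM with elementary functions and with uniform and Gaussian sampling. An identifier, a rating or a timestamp takes one word. Queries are fixed independently of the random choices.

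For unit vectors $p,p'$ and a standard Gaussian vector $G$, we use the identity [6]
$$\mathbf E[\operatorname{sgn}\langle G,p\rangle\operatorname{sgn}\langle G,p'\rangle]=\tfrac2\pi\arcsin\langle p,p'\rangle.\tag{1}$$

**Problem statement.**
A *record* $u$ consists of a vector $x_u$ with $\|x_u\|\le1$ and timestamps $t_{ui}$. A *query* consists of a vector $y$ with $\|y\|\le1$ and an interval $J_i$ for each item in its support. All vectors have at most $d$ nonzero entries. The score of $u$ is
$$s(u)=\sum_i x_{ui}\,y_i\,[t_{ui}\in J_i].$$
Given $0<\varepsilon<1$, we want a record whose score is at least $\max_u s(u)-\varepsilon$. The notation $\tilde O$ hides factors polynomial in $\log(md)$ and $1/\varepsilon$.

With normalized rating vectors and $J_i=[t_{vi}-\tau,t_{vi}]$, the score is $cos_\Omega(u,v)$. With $J_i=[t_{vi},t_{vi}+\tau]$, it is $cos_\Omega(v,u)$. Centering the vectors first gives $\rho_\Omega$.

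## 3. SIMILARITY SEARCH WITH TIME CONSTRAINTS

The index is a forest. At each node the query and a record exchange one message of constant expected length, which yields an estimate of the score. So few bits cannot compare two arbitrary timestamps. We therefore describe timestamps by their quantiles among the records of the node, and decide unresolved comparisons in favor of the record.

The estimate then has almost no downward bias for *any* record. Its upward bias and variance are small *on average* over the node. Each record carries a weight that is multiplied according to its estimates, and the quantiles at the next node are computed from the new weights. Thus a record that profits from coarse quantiles receives finer ones later.

Reweighting of this kind goes back to Welzl [23], and its combination with low-variance sampling to Clarkson et al. [7]. Our rule for reporting a record resembles Wald's sequential test [21].

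### 3.1 Algorithm

By adding a dummy item that no query contains, we assume $\|x_u\|=1$. Fix a nonempty set $P$ of records and a positive probability distribution $w$ on $P$. Put $B=96/\varepsilon$ and $N=\lceil4B/\varepsilon\rceil$.

**Magnitudes and positions.**
Let $\mu_i=\sum_{u\in P}w_ux_{ui}^2$. This is a probability distribution on items, and we ignore the items with $\mu_i=0$. Define $a_{ui}=|x_{ui}|/\sqrt{\mu_i}$ and $b_i=|y_i|/\sqrt{\mu_i}$. Then
$$\sum_u w_ua_{ui}^2=1,\qquad\sum_i\mu_ia_{ui}^2=1,\qquad\sum_i\mu_ib_i^2\le1.$$

For item $i$, sort the records that contain it by timestamp. Give them consecutive half-open segments of $[0,1)$ of lengths $w_ua_{ui}^2$. The records with $t_{ui}\in J_i$ fill an interval $[\phi_i,\phi_i')$, where $\phi_i=\phi_i'=0$ if there are none. Record $u$ draws a uniform point $F_{ui}$ from its segment. Hence $t_{ui}\in J_i$ exactly when $F_{ui}\in[\phi_i,\phi'_i)$.

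The *level-$\ell$ cell* of a number $z$ is $\lfloor16^\ell z\rfloor$. Let $\Delta_{ui}$ be the first level $\ell\ge1$ at which the cell of $F_{ui}$ differs from the cells of both $\phi_i$ and $\phi'_i$. From that level on, the three cells determine whether $t_{ui}\in J_i$.

**Optimistic rounding.**
There are two modes. In *query mode* the query is the sender and the record is the receiver. In *record mode* the roles are exchanged. Write $\sigma_i$ for the sender's magnitude and $r_i$ for the receiver's. Thus $(\sigma_i,r_i)$ is $(b_i,a_{ui})$ in query mode and $(a_{ui},b_i)$ in record mode.

Let $g_i=[t_{ui}\in J_i]$ if $x_{ui}y_i>0$, and $g_i=[t_{ui}\notin J_i]$ if $x_{ui}y_i<0$. Summing over the common items,
$$s(u)=\sum_i\mu_i\sigma_ir_i\,\big(g_i-[x_{ui}y_i<0]\big).$$

Call $i$ *heavy* if $2r_i>B$, and then put $L_i=0$. Otherwise $i$ is *light*, and $L_i$ is the largest $\ell$ with $2^\ell r_i\le B$. Let $\hat g_i=1$ if $\Delta_{ui}>L_i$, and $\hat g_i=g_i$ otherwise. Replacing $g_i$ by $\hat g_i$ turns $s(u)$ into $\hat s=\hat s^0+\hat s^1\ge s(u)$, where
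$$\hat s^0=\sum_{\substack{i\text{ heavy}\\x_{ui}y_i>0}}|x_{ui}y_i|-\sum_{\substack{i\text{ light}\\x_{ui}y_i<0}}|x_{ui}y_i|,\qquad \hat s^1=\sum_{i\text{ light}}\mu_i\sigma_ir_i\hat g_i.$$
We estimate the two parts with independent random choices.

**Estimating $\hat s^0$.**
This part is an ordinary inner product on coordinates (item, sign). The sender's vector $p$ has the absolute value of each entry at the sign of that entry. The receiver's vector $p'$ does the same for heavy items. For light items it has minus the absolute value at the opposite sign. Each party pads its vector to unit length on a coordinate of its own. Then $\langle p,p'\rangle=\hat s^0$.

We use Grothendieck's sine series (see [1]). Let $K=\sinh(\pi/2)\approx2.30$. The node draws an odd number $\nu$ with probability $(\pi/2)^\nu/(\nu!\,K)$, and Gaussian vectors $G_1,\dots,G_\nu$. The sender transmits the bit $\prod_l\operatorname{sgn}\langle G_l,p\rangle$. The receiver multiplies it by $K(-1)^{(\nu-1)/2}\prod_l\operatorname{sgn}\langle G_l,p'\rangle$ to obtain $Z^0\in\{-K,K\}$. By (1),
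$$\mathbf E[Z^0]=\sin(\arcsin\hat s^0)=\hat s^0.$$

**Estimating $\hat s^1$.**
The node draws items $i_1,\dots,i_N$ independently from $\mu$, and a level $\ell\ge1$ with probability $2^{-\ell}$. The sender selects at most one of the items by rejection sampling, in the manner of [12]. Let
$$f_j(i)=\min\{1,\max\{0,\sigma_i-j+1\}\},\qquad z_j=1-\tfrac12\sum_{j'<j}\sum_i\mu_if_{j'}(i).$$
Since $\sum_i\mu_i\sigma_i\le1$, we have $z_j\ge1/2$. The sender scans $j=1,\dots,N$ and stops at $j$ with probability $f_j(i_j)/(2z_j)$.

If it stops, it transmits $j$, the sign of its entry at $i=i_j$, and its level-$\ell$ cells. These are the cells of $\phi_i,\phi'_i$ in query mode and the cell of $F_{ui}$ in record mode. The receiver sets
$$Z^1=2^{\ell+1}r_i\,\big[\,i\text{ is light},\ \ell=\min\{\Delta_{ui},L_i\},\ \hat g_i=1\,\big].$$
It can do so because the cells show whether $\Delta_{ui}$ is below, equal to or above $\ell$, and they determine $g_i$ in the case of equality. If the sender does not stop, or if $r_i=0$, then $Z^1=0$.

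The estimate is $Z_u=Z^0+Z^1$. We encode the whole message $M$ by a prefix code with
$$|M|\le6+2\log_2j+8\ell,$$
taking $j=1$ if the sender does not stop. After sorting the records of $P$ for each item and storing prefix sums, either party can do its part in expected time $\tilde O(d)$.

**The trees.**
Fix a threshold $\beta\in[-1,1]$. A record is *good* if $s(u)\ge\beta$, and *bad* otherwise. The parameters $\lambda>0$, $H>1$, $\alpha\in(0,1)$ and $\theta=1-\alpha$ will satisfy
$$\lambda\le\tfrac1{10},\qquad\theta\lambda\le\tfrac{\varepsilon}{800},\qquad\min\{\alpha,\theta\}\ge\tfrac1{\ln H}.\tag{2}$$
Let $k=\lceil512\lambda^{-2}\ln H\rceil$.

The edges of a tree are labeled by messages. We keep only paths with at most $k$ messages and at most $48k$ bits, so a tree has at most $2^{48k+1}$ nodes. Each node makes its own independent random choices.

At the root every record has weight $W_u=1$. Each node uses the distribution $w$ proportional to the weights of its records. Along an edge,
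$$W_u\leftarrow W_u\,(1+\alpha\lambda X_u)^{1/\alpha},\qquad X_u=Z_u-\beta-\varepsilon/2.\tag{3}$$
A record is *flagged* when its weight first reaches $H$. It then takes no further part in that branch of the search.

- In **query mode**, a node has a child for every possible message. The weights and flags in each child depend only on the messages and the records, so they are precomputed. A query follows one path.
- In **record mode**, each record sends one message at each node and moves to the corresponding child. The estimate $Z_u$ depends only on the message and the query. All records of a node therefore have the same weight, so $w$ is uniform and the tree can be built without the query. The query computes the weight of every node.

**Pseudocode.**

```
Search(forest, query)
1: for each tree, visit nodes starting from the root:
2:    compute s(u) for each record flagged at the node
3:    if unflagged records remain:
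4:       compute s(u) for 5 independent samples from w
5:       query mode:  form the message and visit its child
6:       record mode: apply (3) to all children and visit them
7: stop as soon as a good record has been seen
```

*Figure 1: Searching with threshold $\beta$.*

### 3.2 Theoretical analysis

**Lemma 1.** *In either mode, for all $P$ and $w$, every query and every $u\in P$:*

(a) $-3\le Z_u\le195/\varepsilon$, $\ |\mathbf E[Z_u]|\le1$, *and* $\Pr[Z_u\le\mathbf E[Z_u]-1]\ge1/8$;

(b) $\mathbf E[Z_u]\ge s(u)-\varepsilon/8$;

(c) $\sum_{u\in P}w_u\max\{0,\mathbf E[Z_u]-s(u)\}\le\varepsilon/16$ *and* $\sum_{u\in P}w_u\mathbf E[Z_u^2]\le35$;

(d) $\mathbf E[2^{|M|/16}]\le4$.

PROOF. For $\ell\ge2$, the event $\Delta_{ui}\ge\ell$ places $F_{ui}$ in one of two cells of length $16^{1-\ell}$. The segments of the records partition $[0,1)$. Hence, for all $\ell\ge1$,
$$\sum_uw_ua_{ui}^2\Pr[\Delta_{ui}\ge\ell]\le32\cdot16^{-\ell},\qquad\sum_uw_ua_{ui}\Pr[\Delta_{ui}\ge\ell]\le6\cdot4^{-\ell},$$
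where the second bound follows from the first by Cauchy–Schwarz. Define
$$\Gamma_u=\sum_i\mu_i\sigma_ir_i^2\sum_{\ell\ge1}2^\ell\Pr[\Delta_{ui}\ge\ell].$$
In query mode, use the first bound and $\sum_i\mu_ib_i\le1$. In record mode, use the second bound and $\sum_i\mu_ib_i^2\le1$. In both cases
$$\sum_uw_u\Gamma_u\le6.\tag{4}$$

Rounding changes the term of item $i$ only if $\Delta_{ui}\ge L_i+1$, and $2^{L_i+1}r_i>B$. Therefore
$$0\le\mathbf E[\hat s]-s(u)\le\sum_i\mu_i\sigma_ir_i\Pr[\Delta_{ui}\ge L_i+1]\le\Gamma_u/B.\tag{5}$$

By induction, the sender reaches index $j$ with probability $z_j$, independently of $i_j$. It thus stops at $j$ with item $i$ with probability $\mu_if_j(i)/2$. In total it selects $i$ with probability $\mu_i\min\{\sigma_i,N\}/2$. Exactly one level equals $\min\{\Delta_{ui},L_i\}$, so
$$\mathbf E[Z^1]=\sum_{i\text{ light}}\mu_i\min\{\sigma_i,N\}\,r_i\,\mathbf E[\hat g_i],\qquad\mathbf E[(Z^1)^2]\le2\Gamma_u.$$
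Truncation at $N$ loses at most $\frac B2\sum_i\mu_i\sigma_i^2/N\le\varepsilon/8$. Consequently
$$\mathbf E[\hat s]-\varepsilon/8\le\mathbf E[Z_u]\le\mathbf E[\hat s].$$
With (4) and (5) this proves (b) and the first half of (c). The second half follows from $\mathbf E[Z_u^2]\le2K^2+4\Gamma_u$.

For (a), the range follows from $0\le Z^1\le2B$. Also $-1\le\hat s^0\le\mathbf E[Z_u]\le\mathbf E[\hat s]\le1$. We have $Z^0=-K$ with probability at least $(1-1/K)/2>1/4$. Independently, the sender does not stop with probability at least $1/2$. When both happen, $Z_u=-K\le\mathbf E[Z_u]-1$.

For (d), note that $\sum_jjf_j(i)\le\sigma_i(\sigma_i+1)$. This gives $\mathbf E[j]\le2$, including the convention $j=1$. Since $j$ and $\ell$ are independent,
$$\mathbf E[2^{|M|/16}]\le2^{3/8}\cdot2^{1/8}\cdot\sum_{\ell\ge1}2^{-\ell/2}<4.\qquad\square$$

It follows that $-5\le X_u\le200/\varepsilon$. By (2),
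$$-\tfrac12\le\lambda X_u\le\tfrac1{4\theta},\tag{6}$$
so the update (3) is well defined. Lemma 1 also gives $\sum_uw_u\mathbf E[X_u^2]\le75$.

Call a node *rich* if its good records have total $w$-mass more than $1/2$. At such a node, line 4 of Figure 1 succeeds with probability at least $31/32$.

**Lemma 2.** *In one tree, the expected number of bad records that the query finds flagged at a node with no rich proper ancestor is at most $m/H$.*

PROOF. For $-1/2\le z\le1/\theta$ we have
$$(1+\alpha z)^{1/\alpha}\le1+z+2\theta z^2.\tag{7}$$
Indeed, the second derivative of the left side is $\theta(1+\alpha z)^{1/\alpha-2}$. If $\alpha\ge1/2$, this is at most $2\theta$. If $\alpha<1/2$, it is at most $\theta e^{\theta\max\{z,0\}}\le e\theta$.

Consider a node that is not rich. By Lemma 1(c),
$$\sum_{u\text{ bad}}w_u\mathbf E[X_u]\le-\frac\varepsilon4+\frac\varepsilon{16}=-\frac{3\varepsilon}{16}.$$
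By (2), (6) and (7),
$$\sum_{u\text{ bad}}w_u\big(\mathbf E[(1+\alpha\lambda X_u)^{1/\alpha}]-1\big)\le\lambda\Big(-\frac{3\varepsilon}{16}+150\,\theta\lambda\Big)\le0.$$

Freeze the weight of a record once it is flagged, enters a rich node or leaves the tree. Level by level, the total weight of the bad records is then a supermartingale that starts at no more than $m$. Each record counted in the lemma ends with weight at least $H$. $\square$

**Lemma 3.** *If $s(u^*)\ge\beta+\varepsilon$, then the full search of one tree finds $u^*$ flagged with probability at least $H^{-\alpha}/(2\ln H)$.*

PROOF. At first ignore the limit of $48k$ bits. Let $X_1,X_2,\dots$ be the values of $X_{u^*}$ along its path, and let $T$ be the step at which it is flagged. Put $\gamma=\alpha\lambda$, so that the weight after $j$ steps satisfies $W^\alpha=\prod_{l\le j}(1+\gamma X_l)$.

Let $e_l$ be the expectation of $X_l$ given the earlier levels. By Lemma 1, $\varepsilon/4\le e_l\le2$. Define
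$$V_l=\frac{1+\gamma X_l}{1+\gamma e_l},\qquad Y=\prod_{l\le\min\{k,T\}}V_l.$$
Then $\mathbf E[Y]=1$. We show that most of this expectation comes from the event $T\le k$.

By Lemma 1(a), $V_l\le1-\gamma/2$ with conditional probability at least $1/8$. Hence, conditionally on the earlier levels,
$$\mathbf E[\sqrt{V_l}]=1-\tfrac12\mathbf E[(1-\sqrt{V_l})^2]\le1-\gamma^2/256.$$
Iterating gives $\mathbf E[\sqrt Y;\,T>k]\le e^{-k\gamma^2/256}$.

On the event $T>k$ we also have $Y\le H^\alpha(1+\gamma\varepsilon/4)^{-k}$. Apply this to one factor of $Y=\sqrt Y\sqrt Y$. Since $\varepsilon+\gamma\ge\theta\lambda+\alpha\lambda=\lambda$,
$$\mathbf E[Y;\,T>k]\le\exp\Big(\frac\alpha2\ln H-\frac{k\gamma(\varepsilon+\gamma)}{256}\Big)\le\exp\Big(-\frac32\alpha\ln H\Big)<\frac14.$$

On the event $T\le k$, (6) gives $Y\le H^\alpha(1+\alpha/(4\theta))\le H^\alpha/\theta$. Therefore $\Pr[T\le k]\ge\frac34\theta H^{-\alpha}$.

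Finally, by Lemma 1(d) and Markov's inequality, the first $\min\{k,T\}$ messages exceed $48k$ bits with probability at most $4^k2^{-3k}=2^{-k}$. By (2) and the choice of $k$, this is at most $\frac14\theta H^{-\alpha}$. The claim follows from $\theta\ge1/\ln H$. $\square$

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For all $0<\varepsilon<1$ and $\eta\ge0$, an index on $m$ records can be built in expected time and space $\tilde O(d\,m^{1+\eta})$. For each query it returns, with probability at least $4/5$, a record of score at least $\max_us(u)-\varepsilon$, in time $\tilde O(d\,m^q)$, where*
$$q=\max\{0,\ 1-c(\varepsilon^2+\varepsilon\sqrt\eta)\}.$$

PROOF. We obtain error $2\varepsilon$ and then rescale. Build a forest of $\lceil6H^\alpha\ln H\rceil$ independent trees for each $\beta\in\{-1,-1+\varepsilon,\dots\}\cap[-1,1]$. Search all forests and return the best record seen. If $\max s<-1+\varepsilon$, any record will do. Otherwise it suffices to succeed for the threshold with $\beta+\varepsilon\le\max s<\beta+2\varepsilon$.

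*Correctness.* Consider an idealized search that also halts, successfully, at the first rich node. By Lemma 3 it fails with probability at most $e^{-3}$. By Lemma 2 its expected cost per tree is $\tilde O(d)$ times the sum of $m/H$ and the bound on the number of visited nodes.

We cut off the search of each forest at ten times the resulting bound. The real search agrees with the idealized one up to the first rich node. It therefore fails with probability at most $e^{-3}+1/10+1/32<1/5$.

*Parameters.* Take $\lambda\in[\varepsilon/800,1/10]$ and put $\theta_0=\varepsilon/(800\lambda)$. The value of $H$ is chosen below. In both modes we will prove query time $\tilde O(d\,mH^{-\theta_0})$. If $\theta_0\ln H<2$, a linear scan achieves this. Otherwise let $\theta=\theta_0-1/\ln H$. Then (2) holds and $H^\alpha=eH^{1-\theta_0}$.

In query mode take $H=m$. A query visits at most $k+1=\tilde O(1)$ nodes per tree. A tree has $O(m^{C/\lambda^2})$ nodes for an absolute constant $C\ge1$, and each takes $\tilde O(dm)$ time and space to build. Apart from the factor $\tilde O(d)$, we obtain
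$$\text{space }m^{2+C/\lambda^2},\qquad\text{query time }m^{1-\varepsilon/(800\lambda)}.\tag{8}$$

In record mode take $H=m^{c_0\lambda^2}$ with $c_0=10^{-5}$. Then a tree has $O(\sqrt m)$ nodes, and $\sqrt m\le m/H$. Each record lies in at most $k+1$ nodes of a tree, so a tree takes $\tilde O(dm)$ time and space to build. We obtain
$$\text{space }m^{1+c_0\lambda^2(1-\theta_0)},\qquad\text{query time }m^{1-c_0\lambda\varepsilon/800}.\tag{9}$$

Three choices of $\lambda$ now cover all $\eta$.

- If $\sqrt\eta\le\varepsilon/800$, use (9) with $\lambda=\varepsilon/800$, for which $\theta_0=1$.
- If $\varepsilon/800<\sqrt\eta\le\sqrt{200C}$, use (9) with $\lambda=\min\{\sqrt\eta,1/10\}$.
- If $\eta>200C$, use (8) with $\lambda=\max\{\sqrt{2C/\eta},\,\varepsilon/800\}$.

In each case the space exponent is at most $1+\eta$. The query exponent is either 0 or $1-\Omega(\varepsilon^2+\varepsilon\sqrt\eta)$. $\square$

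### 3.3 Comparison to previous work

When every $J_i$ is the whole line, our problem is ordinary inner product search. For separating inner product $\varepsilon$ from 0, the trade-off of [2] reads
$$\sqrt q+\varepsilon\sqrt\eta=\sqrt{1-\varepsilon^2},$$
and it is shown there to be tight in the list-of-points model. It gives $1-q=\Theta(\min\{1,\varepsilon^2+\varepsilon\sqrt\eta\})$. Theorem 1 attains this order along the whole curve, with an arbitrary interval on every coordinate.

One can reduce to [2] by splitting windows into dyadic intervals. With $T$ distinct timestamps, this replaces $\varepsilon$ by $\Theta(\varepsilon/\log T)$. For $T=m$ and polynomial space, the resulting query bound is linear. Polylogarithmic queries by this route take space $m^{O(\varepsilon^{-2}\log^2m)}$.

Chan [5] answers box queries in dimension $\kappa\log m$ with space $m^{1+\delta}$ and time $m^{1-1/O(\kappa\log\kappa)}$. Combined with sampling, this gives a sublinear exponent in the special case where all users give the same rating to the same items. It does not directly handle weights or different supports. Nor does it give polylogarithmic queries in polynomial space.

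## 4. BUILDING THE INDEX FROM A DATA STREAM

The factor $d$ in Theorem 1 can be as large as the number of items. We remove it by coordinated threshold sampling, as in [9]. The usual estimator divides by the smaller of two sampling probabilities, so it is not a score in our sense. We restore that form by sampling at a wide band of rates for records and a narrow band for queries.

Let $\zeta=\lceil2\log_2(8/\varepsilon)\rceil$ and $\kappa=\lceil100\varepsilon^{-2}\ln(100m^2)\rceil$. For each item $i$ and integer $j$, let $\xi_{ij}$ be an independent bit with mean $p_j=\min\{1,\kappa2^{-j}\}$. These bits are shared by all users, and a random hash of $i$ supplies them.

For $0<|z|\le1$ let $e(z)=\lfloor\log_2z^{-2}\rfloor$. For the nonzero entries of $x$ and $y$, define
$$x'_{(i,j)}=\frac{\xi_{ij}x_i}{\sqrt{\zeta p_j}}\quad\text{for }e(x_i)-3\zeta<j\le e(x_i),$$
$$y'_{(i,j)}=\frac{\xi_{ij}y_i}{\sqrt{\zeta p_j}}\quad\text{for }e(y_i)-2\zeta<j\le e(y_i)-\zeta.$$
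All other entries are zero. The new item $(i,j)$ inherits the timestamp and interval of $i$. Let $s'$ denote the new score.

**Lemma 4.** *For a fixed record and query, each of the inequalities $\|x'\|\le2$, $\|y'\|\le2$ and $|s'-s|\le\varepsilon/2$ fails with probability at most $1/(50m^2)$.*

PROOF. If $|e(x_i)-e(y_i)|\le\zeta$, the band of the query lies inside the band of the record. Item $i$ then contributes its true term to $\mathbf E[s']$. Otherwise it contributes a fraction in $[0,1]$ of that term, and $|x_iy_i|\le2^{-\zeta/2}(x_i^2+y_i^2)$. Hence $|\mathbf E[s']-s|\le\varepsilon/4$. Also $\mathbf E\|x'\|^2\le3$ and $\mathbf E\|y'\|^2\le1$.

If $p_j<1$ and $j\le e(x_i)$, then $x_i^2/p_j\le1/\kappa$, and the same holds for $y$. Each of $\|x'\|^2$, $\|y'\|^2$ and $s'$ is thus a constant plus a sum of independent terms of magnitude at most $1/\kappa$. The variance of each sum is at most $3/\kappa$. By Bernstein's inequality, a deviation of $\varepsilon/4$ has probability at most $2e^{-\varepsilon^2\kappa/100}$. $\square$

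**Theorem 2.** *Assume a shared random hash function. There is a one-pass algorithm that stores, at any time, an expected $O(\varepsilon^{-8}\log m)$ ratings per user. For any $\eta\ge0$, the final sketches yield an index of expected size and construction time $\tilde O(m^{1+\eta})$.*

*Given the sketch of a user $v$ and a window $\tau$, the index returns, with probability at least $2/3$, a user $u$ that maximizes $cos_\Omega(u,v)$ up to additive error $\varepsilon$. The query time is $\tilde O(m^q)$, with $q$ as in Theorem 1 for a smaller constant $c$. The same holds for $\rho_\Omega$, and with the arguments exchanged. Here $\tilde O$ hides only factors polynomial in $\log m$ and $1/\varepsilon$.*

PROOF. The normalized vector $x$ of a user is known only at the end of the stream. We bound its entries by leverage scores, as in online row sampling [8]. For the set $S$ of items that $u$ has rated so far, let
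$$\mathrm{lev}_i=\max_{a,b}\frac{(a+bu_i)^2}{\sum_{i'\in S}(a+bu_{i'})^2}=\frac1{|S|}+\frac{(u_i-\tilde u)^2}{\|\hat u\|^2}.$$
The maximum is over nonzero denominators. The mean and $\hat u$ refer to $S$, and the last term is omitted if $\hat u=0$.

The first expression shows that $\mathrm{lev}_i$ never increases. It also shows that at the end $\mathrm{lev}_i\ge x_i^2$, under both the cosine and the Pearson normalization. The second shows that the scores sum to at most 2. They can be computed from the count, sum and sum of squares of the ratings, the three counters used in [16].

Let $j_i$ be the largest $j$ with $\xi_{ij}=1$. We keep the rating and timestamp of $i$ as long as
$$2^{-j_i}\le8^\zeta\,\mathrm{lev}_i.$$
If some $x'_{(i,j)}$ is nonzero, then $2^{-j_i}\le2^{-j}<8^\zeta x_i^2$, so $i$ is never discarded. The same argument applies to $y'$. Thus both vectors can be computed from the sketch.

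Item $i$ is kept with probability at most $2\kappa8^\zeta\,\mathrm{lev}_i$, independently of the other items. The expected size of a sketch is therefore at most $4\kappa8^\zeta=O(\varepsilon^{-8}\log m)$. By Chernoff's bound, with probability at least $0.99$ no final sketch exceeds twice this bound. In that case $d=\tilde O(1)$.

Apply Theorem 1 with error $\varepsilon/4$ to the records $x'_u/2$ and the query $y'/2$. If a size or norm bound is violated, we give up. By Lemma 4, the total error is at most $2\varepsilon$ and the failure probability is at most $0.01+0.06+0.2<1/3$. Rescaling $\varepsilon$ completes the proof. $\square$

**Corollary 1.** *Fix $\tau$. From the sketches we can find, for every user $v$, a user $u\ne v$ that maximizes $cos_\Omega(u,v)$, or $\rho_\Omega(u,v)$, up to additive error $\varepsilon$. The expected total time is $\tilde O(m^{2-\Omega(\varepsilon)})$, and all answers are correct with probability at least $2/3$.*

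PROOF. Lemma 4 holds for all pairs and norms simultaneously with probability at least $0.94$. Take a balanced binary tree on $U$. For the users below each node, build $O(\log m)$ independent copies of the index with $\eta=1/2$. The set $U\setminus\{v\}$ is a union of $O(\log m)$ of these sets. Query them all and keep the answer with the largest $s'$. $\square$

## 5. A LOWER BOUND FOR DATA-INDEPENDENT HASHING

A *filter family* is a random collection of pairs $(A_j,A'_j)$ of sets of rating histories, drawn independently of the data. User $u$ is stored in bucket $j$ if $u\in A_j$. Query $v$ opens bucket $j$ if $v\in A'_j$. This is the list-of-points model of [2]. It includes symmetric and asymmetric locality-sensitive hashing, applied to the histories or to any data-independent sketches of them.

Let $D$ and $Q$ bound the expected number of buckets of a stored user and of a query. Let $\mathrm{col}(u,v)$ be the expected number of buckets they share.

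The proof below uses the Hilbert matrix, which also governs the discrepancy of Greater-Than [20]. We tensorize its spectral bound as in [18], and use a polynomial argument in the style of direct product theorems [19].

**Theorem 3.** *Let $0<\beta<1$, $R\ge12$ and $n=\lfloor\log_3(R/4)\rfloor$, and let $\tau\ge64$ be an integer. Consider the histories that give rating 1 to the same $n$ items, at times in $\{1,\dots,\tau\}$. Suppose that $\mathrm{col}(u,v)\ge1/2$ whenever $cos_\Omega(u,v)=1$, and $\mathrm{col}(u,v)\le1/R$ whenever $cos_\Omega(u,v)\le\beta$. Then*
$$\sqrt{DQ}\ \ge\ \frac1R\Big(\frac{\ln\tau-1}{\pi}\Big)^{\beta n}.$$
*Conversely, for fixed $\beta$ there is such a family with $D,Q\le R^{O(\log\log\tau)}$.*

PROOF. Let $h=\sum_{j\le\tau}1/j$. Define $\tau\times\tau$ matrices by
$$\Pi_1(t,t')=\frac{[t<t']}{\tau(h-1)(t'-t)},\qquad\Pi_0=\Pi_1^{\top}.$$
Both are probability distributions on pairs of timestamps, since $\sum_{j\le\tau}(\tau-j)/j=\tau(h-1)$. A pair from $\Pi_1$ satisfies the time constraint, and a pair from $\Pi_0$ violates it.

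Bounding row and column sums gives $\tau\|\Pi_0\|\le h/(h-1)\le2$. Hilbert's inequality [11] states that the matrix with off-diagonal entries $1/(t'-t)$ and zero diagonal has norm at most $\pi$. Hence
$$\tau\|\Pi_1-\Pi_0\|\le\delta:=\frac{\pi}{\ln\tau-1}\le1.$$

For a set $S$ of items, draw the timestamps of $u$ and $v$ independently across items, from $\Pi_1$ on $S$ and from $\Pi_0$ elsewhere. Then $cos_\Omega(u,v)=|S|/n$. Let $\Phi(S)=\mathbf E[\mathrm{col}(u,v)]$, and define
$$c_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\Phi(S').$$
By Möbius inversion, $\sum_Sc_S$ is the value of $\Phi$ on the full set, which is at least $1/2$.

If $|S|\le\beta n$, then $|c_S|\le2^{|S|}/R$. These terms sum to at most $3^n/R\le1/4$ in absolute value.

For any $S$, let $\Pi_S$ be the tensor product with factor $\Pi_1-\Pi_0$ on $S$ and $\Pi_0$ elsewhere. Restrict the filters to our $\tau^n$ histories. Then $c_S=\mathbf E\sum_j\mathbf 1_{A_j}^\top\Pi_S\mathbf 1_{A'_j}$, and Cauchy–Schwarz gives
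$$|c_S|\le\|\Pi_S\|\ \mathbf E\sum_j\sqrt{|A_j||A'_j|}\le\|\Pi_S\|\,\tau^n\sqrt{DQ}\le2^{n-|S|}\delta^{|S|}\sqrt{DQ}.$$
The terms with $|S|>\beta n$ therefore sum to at most $3^n\delta^{\beta n}\sqrt{DQ}$. They must contribute at least $1/4$, and $3^n\le R/4$. This proves the lower bound.

For the converse, sample $r=\lceil\log_{1/\beta}R\rceil$ items independently. Use one bucket for each $r$-tuple of dyadic intervals. A user is stored in the buckets whose intervals contain her timestamps. A query splits each of its windows into $O(\log\tau)$ disjoint dyadic intervals and opens all the resulting tuples. Then $\mathrm{col}(u,v)=cos_\Omega(u,v)^r$ and $D,Q\le O(\log\tau)^r$. $\square$

**Corollary 2.** *Fix $0<\theta<1$ and $\varepsilon<1/2$. Let $m$ and $\tau$ be large enough in terms of $\theta$, and let there be at least $\log_3m$ items. Suppose a filter family finds an $\varepsilon$-approximate maximizer of $cos_\Omega$ with probability $2/3$ on every input. Suppose also that the expected number of opened buckets, plus the expected number of incorrect entries in them, is at most $m^{1-\theta}$. Then its expected space on some input is $m^{\Omega(\theta\log\log\tau)}$.*

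PROOF. If $cos_\Omega(u,v)=1$, store $u$ with $m-1$ users who share no item with $v$. Correctness gives $\mathrm{col}(u,v)\ge2/3$. If $cos_\Omega(u,v)\le1/2$, store $m-1$ copies of $u$ and one copy of $v$. The cost bound gives $\mathrm{col}(u,v)\le2m^{-\theta}$. Apply Theorem 3 with $\beta=1/2$, $R=m^\theta/2$ and $Q\le m$. $\square$

For $\tau\ge m$ and any fixed $\varepsilon<1/2$, data-independent filters thus cannot combine polynomial space with query time $m^{1-\Omega(1)}$. Theorem 2 achieves such query time with near-linear space.

## 6. CONCLUSIONS

Time constraints defeat data-independent hashing. With quantiles that adapt to the data, however, the trade-off for cosine search is recovered up to a constant factor in $1-q$, and the index can be built from one-pass sketches.

Several questions remain. We do not know the best value of $c$, nor whether the exact curve of [2] can be attained. Our lower bound applies to filter families and not to arbitrary data structures. The index is static, its guarantee is additive, and we have not evaluated it experimentally. Maintaining it while ratings continue to arrive is a natural next step.
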